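\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\RCP}{\mathrm{RCP}}

\title{The Crossover Process Revisited:\\
Limits of Blind Shuffles and a Second-Order Generalisation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Crossover Process (CP) of Nock, Patrini, Lattimore and Caetano hides
dependences in a sample of $m$ labelled examples by shuffling a block of
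features inside each class. Their main theorem prices the shuffle at one additive
Rademacher term, typically of order $m^{-1/2}$. We show that this theorem is
false, and we design CPs for which a quadratically smaller price can be proved.
If the permutation ignores the observations, the risk on the shuffled sample
controls only the \emph{square} of the true error, and this is sharp. If it acts
inside strata defined by two fitted scores, then for any bounded convex class of
additive classifiers, the classifier learnt on the release pays a \emph{squared}
Rademacher complexity, up to logarithms. For linear and kernel classifiers this is
$O(\log^3m/m)$ in any dimension, while almost all rows are moved. The order is
optimal up to logarithms. For linear classifiers in fixed dimension we obtain
$O(\log m/m)$ with a release that depends only on the marginals and on a rounded
copy of the fitted classifier and its risk.
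\end{abstract}

\noindent\textbf{Keywords}: Supervised learning, Data swapping, Privacy, Rademacher complexity.

\section{Introduction}

We study what supervised learning loses when some columns of a training sample
are shuffled before publication. A shuffle is an appealing protection: it keeps
every recorded value and changes only which values appear together. The difficulty
is that a classifier also depends on which values appear together.

Take a hospital whose records have a lifestyle block, a genetic block and a
diagnosis. It would like outsiders to train predictors of the diagnosis without
learning how the two blocks are related. It can permute the genetic blocks among
patients with the same diagnosis. An outsider then fits a model to the release and
finds a small training risk. What does this say about future patients, whose
records are not shuffled?

Swapping values between records goes back to \citet{dr}. It is usually done inside
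strata, and its privacy is analysed by \citet{bgm}. Swaps guided by propensity
scores \citep{ol} or by bins of the variables \citep{cn} have been proposed to limit
the distortion. \citet{nplc} brought the question to learning theory with the
Crossover Process (CP). Their main theorem asserts that a shuffle which respects
the classes adds a single term to the usual generalisation bound, the Rademacher CP
complexity (RCP). Later work on record linkage \citep{hardy,nock18} treats
permutations caused by matching errors, for ridge-regularised linear models. For $T$
transpositions of constant magnitude, \citet{nock18} bound the relative drift of the
optimal classifier by $O(T^2/m)$, which vanishes only if $T=o(\sqrt m)$. Protection
calls for moving most of the $m$ rows.

\begin{center}
\fbox{\parbox{0.93\textwidth}{A shuffle chosen without looking at the observations
can cost a constant, however large the sample. A shuffle that respects the two
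partial scores of one fitted classifier can move almost every row, and its cost for
learning is of \emph{second order} compared with the sampling error.}}
\end{center}

\noindent Our \textbf{main contribution} is a generalisation bound for this
\emph{stratified} CP (Theorem \ref{main}). For the classifier learnt on the release,
the RCP is replaced by a term of the order of a squared Rademacher complexity, up to
logarithms, and the other two penalties are smaller than those stated by
\citet{nplc}. Around this result we show
\begin{enumerate}
\item[(a)] that the bound of \citet{nplc} fails, already for linear classifiers in
the plane and a shuffle fixed in advance (Theorem \ref{false});
\item[(b)] which sharp bound takes its place for shuffles fixed in advance
(Theorem \ref{blind});
\item[(c)] that the order of our penalty is optimal up to logarithms (Lemma
\ref{lower}), and that a CP with a vanishing penalty on the logistic risk of
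\emph{all} classifiers leaves the joint law of the features intact (Theorem \ref{rigid});
\item[(d)] that for linear classifiers, a second-order penalty is compatible with
disclosing only the marginals, the classifier and its risk (Theorem \ref{summary}).
\end{enumerate}

\noindent\textbf{Organisation of the paper} --- Notations are in \S\ref{s-def} and
the processes in \S\ref{s-cp}. Learnability is studied in \S\ref{s-blind} for blind
shuffles and in \S\ref{s-strat} for stratified ones. Disclosure is the subject of
\S\ref{s-disc}, and \S\ref{s-conc} discusses limitations. The Appendix
(\S\ref{s-proofs}) contains the remaining proofs.

\section{General notations and definitions}\label{s-def}

\textbf{Learning setting} --- An observation is a pair
$x=(a,s)\in\cX=\cX_a\times\cX_s\subseteq\R^{d_a}\times\R^{d_s}$, made of an
\emph{anchor} block and a \emph{shuffle} block, and $d=d_a+d_s$. The sample
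$\cS=\{(x_i,y_i):i\in[m]\}$ is i.i.d.\ from a law $\cD$ on $\cX\times\{-1,1\}$.
A \emph{loss} is a convex differentiable $\varphi:\R\to\R_+$ with $\varphi(0)=1$
and $c:=-\varphi'(0)>0$. The logistic loss $\log_2(1+e^{-z})$, the square loss
$(1-z)^2$ and the Matsushita loss $\sqrt{1+z^2}-z$ are losses with infimum $0$.
For $h$ in a class $\cH$ of real functions on $\cX$, let
\[
\err(h)=\Pr_{\cD}[yh(x)\le0],\qquad \Phi_\cD(h)=\E_\cD\,\varphi(yh(x)),\qquad
\Phi_\cS(h)=\frac1m\sum_i\varphi(y_ih(x_i)).
\]
Note that $\err\le\Phi_\cD$. With independent uniform signs $\sigma_i$, the
Rademacher complexity is
$R_\cS(\cH)=\E_\sigma\sup_h|\frac1m\sum_i\sigma_ih(x_i)|$. We write $\bar R_m(\cH)$
for its supremum over all $x_1,\dots,x_m\in\cX$. Suprema are assumed measurable,
$\delta\in(0,1)$, and $C$ is a universal constant whose value may change between
occurrences. Each result says which of the following assumptions it needs.
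\begin{itemize}
\item[\textbf{(i)}] Every $h\in\cH$ is additive: $h(x)=h_a(a)+h_s(s)$.
\item[\textbf{(ii)}] $|h_a|,|h_s|\le K/2$ for all $h\in\cH$. On $[-K,K]$,
$\varphi\le K_\varphi$ and $|\varphi'|\le L$.
\item[\textbf{(iii)}] $\cH$ is convex and $\Phi_\cS$ attains its minimum on $\cH$.
On $[-K,K]$, $\varphi$ is twice differentiable with $0<\alpha\le\varphi''\le\beta$.
We let $\kappa=\beta/\alpha$.
\end{itemize}
The first two are the additivity and boundedness assumptions of \citet{nplc}. (A
non-constant convex function is unbounded on $\R$, so their bound on $\varphi$ has to
be read on the range of the margins.) The three losses above satisfy
\textbf{(iii)}. So do closed balls of linear or kernel classifiers, and convex hulls
of finitely many decision trees.

\noindent\textbf{Matrix quantities} --- An $m\times m$ matrix $Q$ is
\emph{block-class} if $Q_{ij}=0$ whenever $y_i\ne y_j$. For $Q$ doubly stochastic and
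$f$ a function of pairs of indices, let
\[
\E_Qf=\frac1m\sum_{i,j}Q_{ij}f(i,j),\qquad \|f\|_Q^2=\E_Qf^2 .
\]
We call $f$ \emph{additive} on a set of pairs if $f(i,j)=u_i+v_j$ there. In that case
$\E_Qf$ is the same for all doubly stochastic $Q$ supported on the set.

\section{Blind and stratified Crossover Processes}\label{s-cp}

Let $M$ be block-class with unit column sums. The CP of \citet{nplc} releases
\[
\cS^M=\{((a_i,s_i^M),y_i):i\in[m]\},\qquad s^M_i=\textstyle\sum_jM_{ij}s_j .
\]
We compare two ways to choose $M$. The first formalises a shuffle fixed in advance.

\begin{definition}
A CP is \textbf{blind} if, given the labels, $M$ is independent of the observations.
\end{definition}

\begin{definition}\label{defstrat}
Assume \textbf{(i)}--\textbf{(iii)} and let $\hat h$ minimise $\Phi_\cS$ over $\cH$.
Cut $[-K/2,K/2]$ into $n$ intervals of equal length. Two indices are in the same
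\textbf{cell} if their labels agree, their scores $\hat h_a$ fall in the same
interval, and their scores $\hat h_s$ fall in the same interval. The
\textbf{stratified CP} of resolution $n$ permutes the shuffle blocks uniformly at
random in each cell, independently across cells.
\end{definition}

Stratifying on a fitted score in place of many covariates is an idea of \citet{rr}.
Here it gives at most $2n^2$ cells in any dimension, so at most $2n^2$ rows keep their
own shuffle block in expectation. Given the cells, the law of the release does not
depend on how the blocks were paired inside them. Under the expected empirical law of
the release, $a$ and $s$ are independent given the cell. Thus the only dependence left
is the one carried by the label and the two scores.

\section{Blind Crossover and learnability}\label{s-blind}

\textbf{The stated bound} --- Let
$\RCP_M(\cH)=\E_\sigma\sup_h|\frac1m\sum_i\sigma_i(h_s(s_i)-h_s(s^M_i))|$. The main
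theorem of \citet[\S5]{nplc} asserts that, under \textbf{(i)} and \textbf{(ii)} and for
proper symmetric losses such as the three above, with probability at least $1-\delta$,
\begin{equation}\label{claim}
\err(h)\le\Phi_{\cS^M}(h)+\RCP_M(\cH)+\frac4{b_\varphi}R_\cS(\cH)
+(2K_\varphi+K_s)\sqrt{\frac2m\log\frac3\delta}
\end{equation}
for all $h\in\cH$ and all block-class $M$ with unit column sums. Here $1/b_\varphi$ is
a Lipschitz constant of $\varphi$, and $K_s$ bounds $|h_s|$.

\begin{theorem}\label{false}
Let $\varphi$ be a loss with infimum $0$, let $0<\varepsilon<1/2$, let
$\cH=\{x\mapsto\theta\cdot x:\|\theta\|_\infty\le1\}$ on $\R^2$, and let $h(x)=a+s$.
In each case below there is a finitely supported $\cD$ for which the last three terms
of (\ref{claim}) are $O(m^{-1/2})$ and $\Phi_{\cS^M}(h)$ converges in probability to a
limit $\ell$, as follows.
\begin{enumerate}
\item[(a)] If $M$ averages each class, $\ell\le\varepsilon$ and $\err(h)\ge1-\varepsilon$.
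\item[(b)] If $M$ shifts each class cyclically, $\ell<\err(h)$.
\item[(c)] For a suitable data-dependent block-class permutation, $\ell\le\varepsilon$
and $\err(h)\ge1-\varepsilon$.
\end{enumerate}
Hence (\ref{claim}) fails with probability tending to one. In the blind cases (a) and
(b), it also fails for every minimiser of $\Phi_{\cS^M}$.
\end{theorem}
(proof in Subsection \ref{p-false}) The error in the published argument is in the
bound on the term called $B$ there. A difference of two sums of losses is bounded by
the absolute value of a \emph{signed} sum of score differences. The Lipschitz property
only gives the sum of their absolute values, in which nothing cancels.

\medskip\noindent\textbf{The sharp bound} --- The \emph{parents} of row $i$ are
$P_i=\{i\}\cup\{j:M_{ij}\neq0\}$. Let $k_i=|P_i|$ and $k=\max_ik_i$. Let $\chi$ be the
least number of colours needed so that rows of one colour have disjoint sets of
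parents. Finally let $\err_b(h)=\Pr_\cD[yh(x)\le0\mid y=b]$.

\begin{theorem}\label{blind}
Assume \textbf{(i)} and let the CP be blind. Suppose that $M$ is a permutation, or that
$M$ has unit row sums and all $h_s$ are linear. With probability at least $1-\delta$,
for all $h\in\cH$,
\begin{equation}\label{parents}
\frac1m\sum_i\err_{y_i}(h)^{k_i}\le\Phi_{\cS^M}(h)+2\chi c\,R_{\cS^M}(\cH)
+3\chi k\sqrt{\frac{\log(1/\delta)}{2m}} .
\end{equation}
For permutations, with probability at least $1-\delta$, for all $h\in\cH$,
\begin{equation}\label{square}
\err(h)^2\le\Phi_{\cS^M}(h)+6c\,R_{\cS^M}(\cH)+19\sqrt{\frac{\log(3/\delta)}{2m}} .
\end{equation}
Conversely, suppose $\varphi(z)\to0$ as $z\to\infty$, and let $p_{\pm1}\in[0,1]$ and
$\omega,\varepsilon\in(0,1]$. There are a finitely supported $\cD$ and a linear $h$ with
$\err_b(h)=p_b$ such that every blind doubly stochastic $M$ whose positive entries are
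at least $\omega$ satisfies
$\E[\Phi_{\cS^M}(h)\mid M,y_1,\dots,y_m]\le\frac1m\sum_ip_{y_i}^{k_i}+\varepsilon$.
\end{theorem}
(proof in Subsection \ref{p-blind}) No boundedness is needed, and for permutations the
right-hand side of (\ref{square}) depends on the release alone. Since
$R_{\cS^M}(\cH)\le R_\cS(\cH)+\RCP_M(\cH)$, inequality (\ref{square}) has the shape of
(\ref{claim}) with the error squared. By the converse, the square is unavoidable for
the logistic and Matsushita losses when the permutation has no fixed point. The
comparison of independent and worst-case couplings behind it is akin to the price of
correlations of \citet{adsy}.

\section{Stratified Crossover and learnability}\label{s-strat}

\textbf{Generalisation} --- Let
$\gap_M(h)=\Phi_{\cS^M}(h)-\inf_\cH\Phi_{\cS^M}$ be the optimisation error of $h$ on
the release. The recipient controls it, and it is zero for a minimiser. The quantity
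that replaces the RCP is the following.

\begin{definition}
Let $N(t)$ be the least number of real functions on $\{(a_i,s_j):i,j\in[m]\}$ such that
each $h\in\cH$ is uniformly within $t$ of one of them on that set. With $t_j=2^{-j}K$,
the \textbf{second-order complexity} of $\cH$ is
\[
\cE_\cS(\cH)=\inf_{J\ge0}\Big\{t_J^2+\frac1m\sum_{j=1}^Jt_j^2\log N(t_j)\Big\}.
\]
\end{definition}

\begin{theorem}\label{main}
Assume \textbf{(i)}--\textbf{(iii)}, let $M$ be drawn by the stratified CP of resolution
$n$, and let
\[
\Lambda=\beta\Big(\cE_\cS(\cH)+\frac{K^2\log(3/\delta)}m+\frac{\kappa^2K^2}{n^2}\Big).
\]
For every sample $\cS$, with probability at least $1-\delta/3$ over $M$, for all $h\in\cH$,
\begin{equation}\label{emp}
\Phi_\cS(h)\le\Phi_{\cS^M}(h)+C\kappa\,\gap_M(h)+C\Lambda ,
\end{equation}
and always $\inf_\cH\Phi_{\cS^M}\le\min_\cH\Phi_\cS+\Lambda$. With probability at least
$1-\delta$ over $\cS$ and $M$, for all $h\in\cH$,
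\begin{equation}\label{gen}
\err(h)\le\Phi_\cD(h)\le\Phi_{\cS^M}(h)+C\kappa\,\gap_M(h)+C\Lambda+2L\,R_\cS(\cH)
+\frac32K_\varphi\sqrt{\frac2m\log\frac3\delta}.
\end{equation}
\end{theorem}
(proof in Subsection \ref{p-main}) For a classifier that minimises the risk on the
release, (\ref{gen}) is (\ref{claim}) with $C\Lambda$ in place of the RCP and smaller
coefficients in the last two terms. Such a classifier also satisfies
$\Phi_\cS(h)\le\min_\cH\Phi_\cS+C\Lambda$. It therefore inherits every guarantee for
approximate risk minimisation on the \emph{original} sample, fast rates included. For
the three usual losses, the examples of Theorem \ref{false} satisfy \textbf{(iii)}, so
this assumption alone would not give the result.

\medskip\noindent\textbf{Bounds on the penalty} --- The next Lemma explains the name
of $\cE_\cS$.

\begin{lemma}\label{upper}
Under \textbf{(i)} and \textbf{(ii)},
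\[
\cE_\cS(\cH)\le C\,\bar R_m(\cH)^2\log^3(2m)+CK^2\log^2(2m)/m .
\]
If $\cH$ lies in a vector space of dimension $D$, then also $\cE_\cS(\cH)\le CK^2D/m$.
\end{lemma}
(proof in Subsection \ref{p-upper}) Take $n=\lceil\sqrt{m/(2q)}\,\rceil$ with
$1\le q\le m/2$. The expected fraction of unmoved rows is at most $4/q$, and the last
term of $\Lambda$ is $O(q/m)$. For norm-bounded linear or kernel classifiers on bounded
data, $\bar R_m=O(m^{-1/2})$. With $q=\log^3m$ we then move a $1-o(1)$ fraction of the
rows and have
\[
\Lambda=O(\log^3m/m)
\]
in any dimension. Any $q=o(\sqrt m)$ still gives $\Lambda=o(m^{-1/2})$. In comparison,
if the $h_s$ form a Euclidean ball of radius $r$, the Khintchine--Kahane inequality
shows that the RCP is of order $(r/m)(\sum_i\|s_i-s_i^M\|^2)^{1/2}$. This is of order
$m^{-1/2}$ as soon as the mean square displacement is of constant order.

No other choice of permutation improves the order of (\ref{emp}) by more than logarithms.

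\begin{lemma}\label{lower}
For all integers $1\le k\le m/3$, there are a sample and a class satisfying
\textbf{(i)}--\textbf{(iii)} for the square loss, with $K=3$ and
$\bar R_m(\cH)^2\le9k/m$, such that for every permutation moving at least $3k$ rows,
some $h\in\cH$ has $\gap_M(h)=0$ and $\Phi_\cS(h)=\Phi_{\cS^M}(h)+2k/m$.
\end{lemma}
\begin{proof}
Let $\cX_a=\cX_s=\{e_1,\dots,e_m\}$ be the canonical basis of $\R^m$, $x_i=(e_i,e_i)$ and
$y_i=1$. Let $\cH$ consist of the functions
$(\frac12+\theta_a\cdot a)+(\frac12+\theta_s\cdot s)$, where both vectors have
$\ell_\infty$ norm at most $1$ and $\ell_2$ norm at most $\sqrt k$. Then
$\bar R_m\le(1+2\sqrt k)/\sqrt m$. Suppose row $i$ receives $s_{\varsigma(i)}$. A cycle of
length $l\ge2$ has $\lfloor l/2\rfloor\ge l/3$ pairwise non-consecutive elements, so some
set $A$ of $k$ rows is disjoint from $\varsigma(A)$. Take $\theta_a=1_A$ and
$\theta_s=-1_{\varsigma(A)}$. Then $\Phi_{\cS^M}(h)=0$ and $\Phi_\cS(h)=2k/m$.
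\end{proof}

\section{The Crossover Process and disclosure}\label{s-disc}

\textbf{A uniform bound excludes protection} --- One may hope to remove the term
$\gap_M(h)$ from the bound on $\Phi_\cD$ in (\ref{gen}) by a better CP. For the logistic
loss, such a CP would disclose the whole joint law of the features.

\begin{theorem}\label{rigid}
Let $\varphi$ be the logistic loss, $r>0$, and
$\cH=\{x\mapsto\theta\cdot x+b:\|\theta\|_2\le r,\ |b|\le\pi\}$. Let $\cD$ have bounded
support. For each $m$, let $M$ be a block-class permutation chosen in any way. If
$\sup_\cH(\Phi_\cD-\Phi_{\cS^M})\to0$ in probability, then the empirical law of the
observations of $\cS^M$ converges weakly, in probability, to the law of $x$ under $\cD$.
\end{theorem}
(proof in Subsection \ref{p-rigid}) The conclusion concerns the features with the label
ignored, which is what an unconditional independence test or odds ratio examines.

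\medskip\noindent\textbf{Disclosing only the classifier} --- The stratified CP reveals
how each block depends on the score of the other. For linear classifiers this can be
avoided. Let $\cH=\{x\mapsto\theta\cdot x:\theta\in\Theta\}$ with $\Theta$ compact and
convex. Suppose $\|\theta\|_2\le r$ on $\Theta$, $\|x\|_2\le X$ on $\cX$, and that
\textbf{(ii)} and \textbf{(iii)} hold with $K\ge rX$. Let
\[
B=LK+\beta K^2,\qquad \varepsilon=2B/m,\qquad D=(d_a+1)(d_s+1).
\]
The \emph{marginals} of $\cS$ are the list of the $(a_i,y_i)$ and the multiset of the
$(s_i,y_i)$. Every CP by a block-class permutation discloses them. Fix an $(r/m)$-net of
$\Theta$, contained in $\Theta$, with at most $(2m+1)^d$ points. The \emph{summary} of
$\cS$ is $(\theta_0,\phi_0)$, where $\theta_0$ is a net point nearest to a minimiser
$\hat\theta$ of $\Phi_\cS$ and
$\phi_0=\varepsilon\lfloor\Phi_\cS(\theta_0)/\varepsilon\rfloor$. It takes at most
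$(2m+1)^{d+1}$ values.

Re-index the shuffle blocks of each class in lexicographic order, so that the indices do
not reveal the true pairing. For $Q$ block-class and doubly stochastic, let
$\Phi_Q(\theta)=\E_Q\,\varphi(y_i\theta\cdot(a_i,s_j))$. The couplings that agree with the
summary form the compact convex set
\[
\cC=\big\{Q:\ \phi_0\le\Phi_Q(\theta_0)\le\phi_0+\varepsilon,\quad
\nabla\Phi_Q(\theta_0)\cdot(\theta-\theta_0)\ge-\varepsilon\ \ \forall\theta\in\Theta\big\}.
\]
It contains the true pairing of every sample with these marginals and this summary, as
we check in the proof.

\begin{theorem}\label{summary}
Fix $\eta\in(0,1]$, statistics $f_1,\dots,f_p:\cX\times\{-1,1\}\to[0,1]$ with $p\ge0$, and
a rule that picks a target $Q^\dagger\in\cC$ from the marginals and the summary. Let
$\rho=C(D+p)\log(2m)/m$. There is a CP by block-class permutations such that, for every $\cS$:
\begin{enumerate}
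\item[(a)] the release is a function of the marginals and the summary;
\item[(b)] the mean of each $f_l$ on the release is within $\eta+\rho$ of
$\E_{Q^\dagger}f_l((a_i,s_j),y_i)$;
\item[(c)] $\min_\cH\Phi_{\cS^M}\le\min_\cH\Phi_\cS+CB\rho$, and for all $h\in\cH$,
\[
\Phi_\cS(h)\le\Phi_{\cS^M}(h)+\frac{2D\kappa}\eta\big(\gap_M(h)+CB\rho\big).
\]
\end{enumerate}
\end{theorem}
(proof in Subsection \ref{p-summary}) Part (c) yields a generalisation bound exactly as
(\ref{emp}) yields (\ref{gen}). With $\eta=1$ and $d$ fixed, the penalty of the learnt
classifier is $O(\log m/m)$, and $O(d\log m)$ bits are disclosed beyond the marginals.
With $\eta=m^{-1/4}$ the penalty is still $o(m^{-1/2})$. Any fixed list of cross-moments
or contingency cells can then be steered, up to $o(1)$, to any values that a coupling in
$\cC$ attains.

Releasing data that reproduce a fitted model is the aim of \citet{bur}, and gradient
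matching is used for synthetic data by \citet{zmb} and \citet{ckf}. Here the release is
a permutation of the true values and comes with a risk bound.

\section{Discussion and conclusion}\label{s-conc}

Respecting the classes preserves the average margin of an additive classifier, but not
its risk. For blind permutations the damage is a square on the true error. Respecting two
fitted scores as well nearly preserves the first-order optimality condition of the fitted
classifier, in all additive directions at once. What is left is of second order.

Theorem \ref{main} does not cover all the shuffles and classifiers of (\ref{claim}) at a
vanishing cost, and Theorem \ref{false} shows that no theorem can. It also needs
\textbf{(iii)}. Its constants are large and not optimised, and $\kappa$ is exponential in
$K$ for the logistic loss. The stratified CP hides little when a block is determined by
its score. Theorem \ref{summary} discloses less, at a polynomial cost in the dimension.
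Neither process is differentially private. We leave open whether the disclosure of
Theorem \ref{summary} can be combined with the dimension-free penalty of Theorem \ref{main}.

\section{Proofs}\label{s-proofs}

We use symmetrisation, contraction and McDiarmid's inequality in their textbook forms. They
give the standard bound \citep[Theorem 3.3 and Lemma 5.7]{mrt}: under \textbf{(i)} and
\textbf{(ii)}, with probability at least $1-\delta$, for all $h\in\cH$,
\begin{equation}\label{standard}
\Phi_\cD(h)\le\Phi_\cS(h)+2L\,R_\cS(\cH)+3K_\varphi\sqrt{\frac{\log(2/\delta)}{2m}} .
\end{equation}

\subsection{Proof of Theorem \ref{false}}\label{p-false}

Fix $t$ with $\varphi(t)\le\varepsilon$; necessarily $t>0$. In each example $y$ is a uniform sign,
independent of the vector $yx$, whose law we specify. All original and released observations lie
in a fixed square, which we take as $\cX$. So \textbf{(i)} and \textbf{(ii)} hold. Also $R_\cS$ and
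$\RCP_M$ are $O(m^{-1/2})$, as they are expected norms of Rademacher averages of bounded vectors.

(a) Let $yx=(0,-1)$ with probability $1-\varepsilon$, and $yx=(0,(t+1-\varepsilon)/\varepsilon)$
otherwise. Then $\err(h)=1-\varepsilon$ and $\E[ys]=t$. Each released margin is a class average of
$ys$, so $\ell=\varphi(t)$.

(b) Let $yx=(-\eta,-\eta)$ with probability $p$ and $yx=(t,t)$ otherwise, where $\eta>0$. Then
$\err(h)=p$. Given the labels, each released row combines two independent examples and is independent
of all other rows but two. By Chebyshev's inequality,
\[
\ell=p^2\varphi(-2\eta)+2p(1-p)\varphi(t-\eta)+(1-p)^2\varphi(2t).
\]
At $\eta=0$ and $p=1-q$, this expression is $1-2q(1-\varphi(t))+O(q^2)$. Since $\varphi(t)<1/2$, it is
less than $p$ for small $q>0$. Fix such a $q$, then $\eta>0$ so small that $\ell<p$ and $p\eta<qt$.

(c) Let $J$ be uniform on $[N]$ with $N\ge1/\varepsilon$. Let $yx=t\,(2J,-2J-1)$ if $J<N$, and
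$yx=t\,(2N,-1)$ if $J=N$. Then $\err(h)=1-1/N$. For each $j\in[N]$, the events $ya=2jt$ and
$ys=-(2j-1)t$ both have probability $1/N$. By the law of large numbers, a block-class permutation can
pair these values in all but $o(m)$ rows. Those rows have margin $t$, so $\ell=\varphi(t)$.

Finally, in (a) and (b), with probability tending to one, every minimiser $\theta$ of $\Phi_{\cS^M}$
has released risk below $1$. By Jensen's inequality its average margin on $\cS^M$ is positive. That
average is the same on $\cS$, and $\E[ys]>0$. So with probability tending to one, $\theta_s>0$ in (a)
and $\theta_a+\theta_s>0$ in (b). Then $\theta$ has the same true error as $h$, and no larger released
risk. \qed

\subsection{Proof of Theorem \ref{blind}}\label{p-blind}

Condition on the labels and on $M$. The observations are then independent, and the parents of any one
row are identically distributed. Let $z_i=y_ih(a_i,s_i^M)$. In both cases of the Theorem,
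\[
z_i=y_ih_a(a_i)+\sum_{j\in P_i}M_{ij}\,y_jh_s(s_j),\qquad \sum_{j\in P_i}M_{ij}=1 .
\]
Let $\psi(z)=\min\{k,\max\{0,1-cz\}\}$. It is $c$-Lipschitz, and $\psi\le\varphi$ by convexity.

\noindent\textbf{One row.} Rotate the observations of the parents of row $i$ cyclically, and let
$z_i^{(1)},\dots,z_i^{(k_i)}$ be the resulting margins. Each has the law of $z_i$. Over the rotations,
each observation occupies each position once, so
$\sum_lz_i^{(l)}=\sum_{j\in P_i}y_jh(x_j)$. If all parents are misclassified, this sum is at most $0$,
and then $\sum_l\psi(z_i^{(l)})\ge k_i$. Indeed, either one term equals $k$, or every term is at least
$1-cz_i^{(l)}$. Taking expectations,
\begin{equation}\label{onerow}
\E\,\psi(z_i)\ge\err_{y_i}(h)^{k_i}.
\end{equation}

\noindent\textbf{All classifiers.} We use the colouring method of \citet{jan} and \citet{uag}. With $A$
ranging over the $\chi$ colour classes, let
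\[
V=\sup_h\frac1m\sum_i(\E\psi(z_i)-\psi(z_i)),\qquad
W=\sum_A\E_\sigma\sup_h\frac1m\sum_{i\in A}\sigma_i\psi(z_i).
\]
Rows of one colour are independent, so symmetrisation gives $\E V\le2\E W$. An observation is a parent
of at most $\chi$ rows, so changing it changes $V-2W$ by at most $3\chi k/m$. By McDiarmid's inequality,
$V\le2W+3\chi k\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. Adding the missing rows
to a Rademacher average can only increase it, so contraction gives $W\le\chi cR_{\cS^M}(\cH)$. With
(\ref{onerow}) and $\psi\le\varphi$, this proves (\ref{parents}).

For a permutation, $k\le2$, and $\chi\le3$ because cycles are $3$-colourable. Let $m_+$ be the number of
positive labels. By Jensen's inequality, the left-hand side of (\ref{parents}) is at least
$\err(h)^2-|m_+/m-\Pr[y=1]|$. By Hoeffding's inequality, the absolute value is at most
$\sqrt{\log(3/\delta)/(2m)}$ with probability at least $1-2\delta/3$. Using (\ref{parents}) with
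$\delta/3$ gives (\ref{square}).

\noindent\textbf{Converse.} Here $\varphi$ is non-increasing. Given $y$, let $yx=(-\eta,-\eta)$ with
probability $p_y$ and $yx=(t,t)$ otherwise, and let $h(x)=a+s$. If all parents of row $i$ are of the first
kind, $z_i=-2\eta$. Otherwise $z_i\ge\omega t-2\eta$. Hence
$\E\varphi(z_i)\le p_{y_i}^{k_i}\varphi(-2\eta)+\varphi(\omega t-2\eta)$. Take $\eta>0$ small and $t$
large. \qed

\subsection{Proof of Theorem \ref{main}}\label{p-main}

Fix $\cS$. All functions below are defined on the pairs $(i,j)$ that lie in a common cell. For $h\in\cH$,
the margin $z_h(i,j)=y_ih_a(a_i)+y_jh_s(s_j)$ is additive. With $I$ the identity matrix,
$\Phi_\cS(h)=\E_I\varphi(z_h)$ and $\Phi_{\cS^M}(h)=\E_M\varphi(z_h)$. A function of the cell is additive,
and so is its product with an additive function.

We first show that a classifier close to $\hat h$ on the release is close to $\hat h$ on $\cS$. As in the
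small-ball method \citep{men}, we bound a quadratic form from below by counting large coordinates.

\begin{lemma}\label{iso}
Let $E_0=162\,(\cE_\cS(\cH)+K^2\log(3/\delta)/m)$. With probability at least $1-\delta/3$, for all
$h\in\cH$, the function $g=z_h-z_{\hat h}$ satisfies $\|g\|_I^2\le144\|g\|_M^2+E_0$.
\end{lemma}
\begin{proof}
Let $U=\E M$ be the matrix that is uniform on each cell. In one cell, write $g(i,j)=\mu+u_i+v_j$, where $u$
and $v$ have mean zero on the cell. With bars for cell averages, the mean of $g^2$ on the cell is
$\mu^2+\overline{(u+v)^2}$ under $I$, and $\mu^2+\overline{u^2}+\overline{v^2}$ under $U$. Hence
\begin{equation}\label{two}
\|g\|_I^2\le2\|g\|_U^2 .
\end{equation}

\citet[Theorem 1.1 and (1.4)]{cll} prove that for a uniform permutation $\varsigma$ of a finite set and
non-negative functions $F_i$,
$\E\prod_iF_i(\varsigma(i))\le\prod_i(\E F_i(\varsigma(i))^2)^{1/2}$. Let $f$ be a fixed $\{0,1\}$-valued
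function of pairs. Apply the inequality in each cell with $F_i(j)=2^{-f(i,j)}$:
\[
\E\,2^{-m\E_Mf}\le\prod_i\Big(1-\frac34\sum_jU_{ij}f(i,j)\Big)^{1/2}\le\exp\Big(-\frac38m\,\E_Uf\Big).
\]
Since $\frac83\log2<2$, Markov's inequality gives, with probability at least $1-e^{-\lambda}$,
\begin{equation}\label{count}
\E_Uf\le2\,\E_Mf+3\lambda/m .
\end{equation}

For each $l\ge1$, choose $N(t_l)$ functions $g'$ such that every $g$ is uniformly within $t_l$ of one of
them. They depend on $\cS$ only. Apply (\ref{count}) to each $f=1\{|g'|>2t_l\}$, with
$\lambda_l=\log(3\cdot2^lN(t_l)/\delta)$. The total failure probability is at most $\delta/3$. If $g'$
approximates $g$, then $\{|g|>3t_l\}\subseteq\{|g'|>2t_l\}\subseteq\{|g|>t_l\}$. So for all $g$ and $l$,
\[
\E_U1\{|g|>3t_l\}\le2\,\E_M1\{|g|>t_l\}+3\lambda_l/m .
\]
We have $|g|\le2K\le3t_0$ and $9t_{l-1}^2-9t_l^2=27t_l^2$. Hence, pointwise and for every $J\ge0$,
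\[
g^2\le9t_J^2+27\sum_{l=1}^Jt_l^2\,1\{|g|>3t_l\},\qquad
\sum_{l\ge1}t_l^2\,1\{|g|>t_l\}\le\frac43g^2 .
\]
Together these give $\|g\|_U^2\le9t_J^2+72\|g\|_M^2+\frac{81}m\sum_{l\le J}t_l^2\lambda_l$. Now use
$\sum_{l\ge1}4^{-l}\log(3\cdot2^l/\delta)\le\log(3/\delta)$, take the infimum over $J$, and apply
(\ref{two}).
\end{proof}

Work on the event of Lemma \ref{iso} and fix $h$. Let $Y=(144\|g\|_M^2+E_0)^{1/2}$, so that
$\|g\|_I\le Y$ and $\|g\|_M\le Y$. Let $w=K/n$ and $\hat z=z_{\hat h}$. On each cell, let $\bar z$ be the
label times the sum of the midpoints of the two intervals that define the cell. Then $|\bar z|\le K$ and
$|\hat z-\bar z|\le w$.

\noindent\textbf{The two risks differ at second order.} The function
$T=\varphi(\bar z)+\varphi'(\bar z)(z_h-\bar z)$ is additive, so $\E_IT=\E_MT$. Moreover
$T\le\varphi(z_h)\le T+\frac\beta2(z_h-\bar z)^2$. Therefore
\begin{equation}\label{second}
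\Phi_\cS(h)-\Phi_{\cS^M}(h)\le\frac\beta2\|z_h-\bar z\|_I^2\le\beta(Y^2+w^2).
\end{equation}
The same argument for $\hat h$, with $I$ and $M$ exchanged, gives
$\Phi_{\cS^M}(\hat h)\le\Phi_\cS(\hat h)+\beta w^2/2$ for every draw of $M$. This is the claim on the minima.

\noindent\textbf{The gap controls $Y$.} Since $\hat h$ minimises $\Phi_\cS$ on the convex set $\cH$, we have
$\E_I[\varphi'(\hat z)g]\ge0$. The function $\varphi'(\bar z)g$ is additive, and
$|\varphi'(\hat z)-\varphi'(\bar z)|\le\beta w$. Hence
\[
\E_M[\varphi'(\hat z)g]\ge\E_M[\varphi'(\bar z)g]-\beta wY=\E_I[\varphi'(\bar z)g]-\beta wY\ge-2\beta wY .
\]
Using $\varphi''\ge\alpha$,
\[
\gap_M(h)\ge\Phi_{\cS^M}(h)-\Phi_{\cS^M}(\hat h)\ge-2\beta wY+\frac\alpha2\|g\|_M^2
=-2\beta wY+\frac\alpha{288}(Y^2-E_0).
\]
Thus $Y^2\le E_0+288\,\gap_M(h)/\alpha+576\kappa wY$. The last term is at most
$\frac12Y^2+\frac12(576\kappa w)^2$, so
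\[
Y^2\le2E_0+576\,\gap_M(h)/\alpha+(576\kappa w)^2 .
\]
Substituting in (\ref{second}) proves (\ref{emp}). Combining (\ref{emp}) with (\ref{standard}), used with
$2\delta/3$ in place of $\delta$, proves (\ref{gen}). \qed

\subsection{Proof of Lemma \ref{upper}}\label{p-upper}

We pass through the fat-shattering dimension, following \citet{sst}. Points $x_1,\dots,x_v$ are
$\gamma$-shattered if there are reals $b_l$ such that, for every $\tau\in\{-1,1\}^v$, some $h\in\cH$ has
$\tau_l(h(x_l)-b_l)\ge\gamma$ for all $l$. Let $\mathrm{fat}_\gamma$ be the supremum of such $v$.

Suppose $1\le v\le m$ points are $\gamma$-shattered. Repeat each of them $\lfloor m/v\rfloor\ge m/(2v)$ times,
and pad the sample to size $m$. Choose $\tau_l$ as the sign of the sum of the Rademacher variables on the copies
of $x_l$. Khintchine's inequality gives
\[
\bar R_m\ge\frac{\gamma v}m\sqrt{\lfloor m/v\rfloor/2}\ge\frac\gamma2\sqrt{v/m}.
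\]
For $t>8\bar R_m$ and $\gamma=t/4$, this excludes $v=m$ and yields $\mathrm{fat}_{t/4}\le64m\bar R_m^2/t^2$.

By \citet[Lemma 3.5]{abch}, for $0<t\le K$, a class with values in $[-K,K]$ has a uniform $t$-cover on any $\nu$
points whose size has logarithm at most $C(1+\mathrm{fat}_{t/4})\log^2(2\nu K/t)$. We use this with $\nu=m^2$.
Let $t_*=\max\{8\bar R_m,K/\sqrt m\}$. Let $J$ be the largest $j\ge1$ with $t_j>t_*$, or $0$ if there is none.
Then $t_J\le2t_*$ and $J\le\frac12\log_2m$. For $1\le j\le J$,
\[
t_j^2\log N(t_j)\le C(t_j^2+m\bar R_m^2)\log^2(2m).
\]
Summing over $j$ proves the first bound. In dimension $D$, a volume comparison gives $N(t)\le(1+2K/t)^D$.
Letting $J\to\infty$ proves the second. \qed

\subsection{Proof of Theorem \ref{rigid}}\label{p-rigid}

Realise all samples on one probability space. Every subsequence has a further subsequence along which, almost
surely, the supremum in the Theorem tends to $0$ and the empirical law of $\cS$ tends to $\cD$. The empirical laws
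of the $\cS^M$ live on a fixed compact set. Let $\cD'$ be one of their weak limit points. Then $(a,y)$ has the same
law under $\cD$ and $\cD'$, so does $(s,y)$, and $\Phi_\cD\le\Phi_{\cD'}$ on $\cH$. Let $\nu$ be the law of $x$ under
$\cD'$ minus its law under $\cD$. It suffices to show $\nu=0$.

We have $\varphi(yh)=\varphi(h)+1\{y=-1\}\,h/\log2$, which is the loss factorisation of \citet{pnnc}. The last term has
the same mean under $\cD$ and $\cD'$. Hence
\[
G(\theta,b):=\int\varphi(b+\theta\cdot x)\,d\nu\ge0\qquad\text{for }\|\theta\|_2\le r,\ |b|\le\pi .
\]
Suppose $\nu\ne0$. A compactly supported signed measure is determined by its moments, so there is a least $n$ such that
$q(\theta)=\int(\theta\cdot x)^nd\nu$ is not identically zero. The marginals agree, so $n\ge2$. As $t\downarrow0$,
$G(t\theta,b)=t^n\varphi^{(n)}(b)q(\theta)/n!+O(t^{n+1})$. Thus
\begin{equation}\label{sign}
\varphi^{(n)}(b)\,q(\theta)\ge0\qquad\text{for all }\theta\text{ and all }|b|\le\pi .
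\end{equation}
If $n$ is odd, $q$ takes both signs. It does so too if $n=2$, since then
$q(\theta)=2\int(\theta_a\cdot a)(\theta_s\cdot s)d\nu$. As $\varphi$ is analytic and not a polynomial, $\varphi^{(n)}$
does not vanish identically on $[-\pi,\pi]$. This contradicts (\ref{sign}).

Now let $n\ge4$ be even. The classical expansion
\[
(\log2)\,\varphi''(b)=\frac1{4\cosh^2(b/2)}=-\sum_{l\in2\mathbb Z+1}(b+\mathrm i\pi l)^{-2}
\]
shows that $\varphi^{(n)}(\pi\tau)$ is a non-zero constant multiple of
$F(\tau)=\sum_{l=1,3,5,\dots}\mathrm{Re}\,(l+\mathrm i\tau)^{-n}$. Clearly $F(0)>0$. At $\tau=\tan(\pi/n)\le1$, the first
term is $-(1+\tau^2)^{-n/2}$. Relative to it, the other terms have total modulus at most
$\sum_{l=3,5,\dots}(2/l^2)^2<1$, so $F(\tau)<0$. Hence $\varphi^{(n)}$ takes both signs on $[0,\pi]$, which again
contradicts (\ref{sign}). \qed

\subsection{Proof of Theorem \ref{summary}}\label{p-summary}

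We need to round a coupling to a permutation. The next Lemma combines an extreme point argument, as used for budgeted
matchings by \citet{grsz}, with the repeated halving of \citet{ag}.

\begin{lemma}\label{round}
Let $Q$ be block-class and doubly stochastic. Let $\mathcal V$ be a space of functions on same-class pairs, of dimension at
most $v$, where $v\ge1$. There is a block-class permutation matrix $M$ such that
$|\E_MF-\E_QF|\le Cv\log(2m)\max|F|/m$ for all $F\in\mathcal V$.
\end{lemma}
\begin{proof}
Replace $Q$ by an extreme point of the set of block-class doubly stochastic matrices with the same averages on $\mathcal V$.
Its entries in $(0,1)$ are the edges of a bipartite graph on rows and columns. Discard isolated vertices, and suppose that
$e$ edges, $u$ vertices and $c'$ components remain. All degrees are at least $2$, so $e\ge u$. The edge weightings with zero
sum at every vertex form a space of dimension $e-u+c'$. By extremality, $e-u+c'\le v$. Hence $c'\le v$ and
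$\sum(\deg-2)\le2v$.

Mark each vertex of degree at least $3$, and one vertex in each component that is a cycle. The marked vertices have total
degree at most $6v+2v$. The edges split into paths, possibly closed, with marked ends and unmarked interiors. Along a path
the entries alternate between $t$ and $1-t$, for some $t$. Varying these parameters in $[0,1]$ preserves the unit sums at
unmarked vertices. Call a path \emph{active} if its parameter is in $(0,1)$.

Repeat the following two steps $\lceil\log_2(2m)\rceil$ times. First, while more than $v$ paths are active, move their
parameters in a non-zero direction that preserves $\sum_{i,j}Q_{ij}F(i,j)$ for all $F\in\mathcal V$, until one parameter
reaches $0$ or $1$. Second, cut each active path with at least two edges at a middle vertex, mark that vertex, and give each
half its own parameter.

Paths start with at most $2m$ edges, so at the end every active path is a single edge between marked vertices. The marked
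vertices have total degree $T\le8v+2v\lceil\log_2(2m)\rceil$. Set the marked rows and columns to zero. This changes at most
$T$ entries and leaves a $0/1$ matrix with at most one $1$ in each row and column. An empty row or column is marked or
adjacent to a marked vertex, so there are at most $2T$ of them. Each class has as many empty rows as empty columns. Adding at
most $T$ ones therefore gives a block-class permutation matrix. These last two operations change each average by at most
$2T\max|F|/m$.
\end{proof}

Let $P$ be the permutation matrix of the true pairing after re-indexing, so that $\Phi_P=\Phi_\cS$. For a permutation matrix
$M$ in the new indexing, $\Phi_M$ is the risk on the corresponding release. Write $x_{ij}=(a_i,s_j)$ and
$\Delta=\theta-\theta_0$.

\noindent\textbf{The true pairing is in $\cC$.} The first constraint holds by definition of $\phi_0$. The gradient of $\Phi_P$
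has norm at most $LX$ and is $\beta X^2$-Lipschitz on $\Theta$. Also $\nabla\Phi_P(\hat\theta)\cdot(\theta-\hat\theta)\ge0$.
Therefore
\[
\nabla\Phi_P(\theta_0)\cdot\Delta\ge-LX\frac rm-\beta X^2\frac rm\,2r\ge-\varepsilon .
\]

\noindent\textbf{A central coupling.} For $Q\in\cC$ let
\[
W_Q(\theta)=\big(\varepsilon+\nabla\Phi_Q(\theta_0)\cdot\Delta\big)+\frac\alpha2\E_Q(\Delta\cdot x_{ij})^2 .
\]
Both summands are non-negative. For each $\theta$, $W_Q(\theta)$ is a linear function of
\[
\zeta(Q)=\big(1,\ \nabla\Phi_Q(\theta_0),\ \E_Q[a_is_j^\top]\big)\in\R^D,
\]
because the averages of $(\Delta_a\cdot a_i)^2$ and $(\Delta_s\cdot s_j)^2$ do not depend on $Q$.

There are $Q_1,\dots,Q_{D'}\in\cC$, with $D'\le D$, such that every $\zeta(Q)$ with $Q\in\cC$ is a linear combination of the
$\zeta(Q_l)$ with coefficients in $[-2,2]$. This is a barycentric spanner \citep{ak}. For existence, choose in the compact set
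$\zeta(\cC)$ a basis of its span with the largest absolute determinant, and apply Cramer's rule. The factor $2$ lets one find
such a family with a number of linear optimisations over $\cC$ that is polynomial in $D$.

Let $\bar Q$ be the average of the $Q_l$, and from now on let $Q=(1-\eta)Q^\dagger+\eta\bar Q\in\cC$. By non-negativity,
\begin{equation}\label{dom}
W_P\le2\sum_lW_{Q_l}\le2D\,W_{\bar Q}\le(2D/\eta)\,W_Q\qquad\text{on }\Theta .
\end{equation}

\noindent\textbf{Rounding.} Let $z_0=y_i\theta_0\cdot x_{ij}$. Let $\mathcal V$ be spanned by $\varphi(z_0)-1$, the coordinates
of $\varphi'(z_0)y_ix_{ij}$, the entries of $a_is_j^\top$, and the $f_l(x_{ij},y_i)$. Its dimension is at most $D+p$. Round $Q$ to
$M$ by Lemma \ref{round}, so that $|\E_MF-\E_QF|\le\rho\max|F|$ on $\mathcal V$. Make all choices by fixed rules. Only the
marginals and the summary have been used, which proves (a). Part (b) follows from $|\E_Qf_l-\E_{Q^\dagger}f_l|\le\eta$.

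\noindent\textbf{Risks.} Since $\varphi''\ge\alpha$,
\[
\varphi(y_i\theta\cdot x_{ij})\ge\varphi(z_0)+\varphi'(z_0)y_i\Delta\cdot x_{ij}+\frac\alpha2(\Delta\cdot x_{ij})^2,
\]
with equality at $\theta=\theta_0$. Up to an additive function, the right-hand side is
\[
F=\varphi(z_0)-1+\varphi'(z_0)y_i\Delta\cdot x_{ij}+\alpha(\Delta_a\cdot a_i)(\Delta_s\cdot s_j)\in\mathcal V,
\]
and $|F|\le LK+2LK+\alpha K^2\le3B$. Let $\xi=\varepsilon+3B\rho\le CB\rho$. As $Q\in\cC$, we obtain
\[
\Phi_M(\theta)\ge\phi_0+W_Q(\theta)-\xi\quad\text{for all }\theta\in\Theta,\qquad\Phi_M(\theta_0)\le\phi_0+\xi .
\]
It follows that $|\min_\Theta\Phi_M-\phi_0|\le\xi$ and $W_Q(\theta)\le\gap_M(\theta)+2\xi$. Since
$\phi_0\le\Phi_\cS(\theta_0)\le\min_\Theta\Phi_\cS+LK/m$, the first claim of (c) holds. Finally, $\varphi''\le\beta$ and $P\in\cC$
give $\Phi_\cS(\theta)\le\phi_0+\kappa W_P(\theta)$. By (\ref{dom}),
\[
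\Phi_\cS(\theta)\le\Phi_M(\theta)+\xi+\frac{2D\kappa}\eta\big(\gap_M(\theta)+2\xi\big),
\]
which proves the second claim of (c). \qed

\end{document}
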